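# Sharp Error Propagation for Clipped Neural Finite Volume Schemes with Uniformly Convex or Concave Flux

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neural finite volume method replaces the numerical flux by a network and clips the solution to its physical range after every step. Its analysis rests on an estimate of how far the solution moves when the Lax–Friedrichs flux is changed by $\varepsilon$ in the uniform norm. We determine this quantity up to constants for one-dimensional scalar conservation laws with uniformly convex or concave $C^2$ flux, data of bounded variation, and Courant number below $1/2$. On a mesh of size $h$, the worst-case local $L^1$ error has order $\min\{1,\sqrt\varepsilon\log(1+\sqrt{\varepsilon/h})\}$. Its growth under refinement is caused by the clipping: with a conservative flux limiter instead, the order is $\varepsilon/\sqrt{\varepsilon+h}$. For every $\varepsilon$, we also construct a single ReLU flux, within $\varepsilon$ of Lax–Friedrichs, whose clipped scheme turns a tiny jump into a prescribed spurious state as $h\to0$.

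## 1. Introduction and Related Work

Scalar conservation laws describe traffic flow and many other transport phenomena. Their solutions form shocks, and finite volume methods capture these by exchanging mass between cells through a numerical flux. For monotone fluxes, convergence and its rate are classical [8, 9].

Baba et al. [1] study the Neural Finite Volume Method (NFVM), in which the numerical flux is a network. A learned flux need not satisfy a maximum principle, so the solution is clipped after each step. Their guarantees come from approximating the Lax–Friedrichs flux uniformly, to accuracy $\varepsilon$, and bounding the resulting change in the solution by $\varepsilon e^{C/h}$ [1, Section 4.2]. This exponential produces the term $T/\Delta t$ in their bounds on network size.

El Kabid, Bayen and Piccoli [2, Lemma 3] recently obtained $C\varepsilon/h$ in local $L^1$, without assuming convexity. This is the best bound we know for the clipped scheme. Both papers note that clipping breaks conservation, and regard the defect as confined to places where the computation is inaccurate.

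Mesh-independent estimates are known in other settings. Bouchut and Perthame [4] bound the distance between entropy solutions by the square root of the uniform distance between their physical fluxes. De Ryck and Mishra [3] approximate the physical flux in the Lipschitz seminorm and then run a monotone scheme. Neither approach covers a general uniform perturbation of the numerical flux, which can destroy monotonicity. Hou and LeFloch [5] showed that nonconservative schemes can generate source terms on shocks. In our examples mass is generated although the exact solution is almost constant.

The closest analytical precedent is due to Khanin, Khmelev and Sobolevskii [6]. For the inviscid Burgers equation forced by a bounded potential with bounded gradient, they proved that velocities can grow like the logarithm of time and no faster. Their principle is that equal increments of velocity require geometrically growing time scales. We use it for the discrete scheme, and show that clipping converts these rare excursions into a drift of the whole solution.

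### 1.1. Contributions

Assume a uniformly convex or concave $C^2$ flux, data of bounded variation, and Courant number below $1/2$. Errors are measured in $L^1$ on a fixed space-time window, in the worst case over data and over fluxes within $\varepsilon$ of Lax–Friedrichs.

1. We prove matching upper and lower bounds of order $\min\{1,\sqrt\varepsilon\log(1+\sqrt{\varepsilon/h})\}$ for the clipped scheme, for all $\varepsilon\le1$ and all small $h$ (Theorem 4.8). The lower bound is attained by ReLU networks.
2. We deduce that, in the number of correct digits required of the flux, $T/\Delta t$ can be replaced by $\log\log(T/\Delta t)$ and by nothing of smaller order (Corollary 4.9).
3. We show that a standard conservative limiter removes the logarithm, giving the sharp order $\varepsilon/\sqrt{\varepsilon+h}$ (Theorem 4.4).
4. We construct a mesh-independent ReLU flux, arbitrarily close to Lax–Friedrichs, whose clipped scheme converges on a fixed Riemann datum to a function that is not a weak solution. The failure persists under uniformly small changes of the datum (Theorem 4.10).

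Section 2 gives the background. Section 3 reduces the construction of networks to that of approximate solutions of the PDE. Section 4 proves the results, and Section 5 concludes.

## 2. Background

### 2.1. PDEs and Conservation Laws

We consider
$$\partial_tu+\partial_xf(u)=0,\qquad u(0,\cdot)=u_0,$$
where $f\in C^2([0,1])$ and $0<\kappa\le|f''|\le\kappa'$. This includes the Burgers and Greenshields fluxes. Put $W=\max|f'|$.

Fix $I>0$, and let $U_0$ be the set of functions $\mathbb R\to[0,1]$ with total variation at most $I$. The entropy solution is denoted by $H^*u_0$. Errors are measured on $Q=[0,T)\times\mathcal X$, where $\mathcal X$ is a compact interval of positive length.

### 2.2. Finite Volume Methods

Cell $j$ is $[jh,(j+1)h)$, and $j+\frac12$ labels its right endpoint. The time step is $\Delta t=\alpha h$, with $\alpha$ fixed and
$$\alpha W<\tfrac12 .$$
Grid functions are identified with piecewise constant functions of $(t,x)$. As in [1], the Lax–Friedrichs flux is
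$$F(u,v)=\tfrac12\big(f(u)+f(v)\big)-\tfrac W2(v-u).$$
Let $S$ denote one step of the corresponding scheme.

Given $u,v\in[0,1]^{\mathbb Z}$, put
$$e=u-v,\qquad a_j=\int_0^1f'(v_j+se_j)\,ds,\qquad \lambda_j^\pm=\tfrac\alpha2(W\pm a_j).$$
Then $\lambda_j^\pm\ge0$, $\lambda_j^++\lambda_j^-=\alpha W$, and
$$\alpha\big[F(u_j,u_{j+1})-F(v_j,v_{j+1})\big]=\lambda_j^+e_j-\lambda_{j+1}^-e_{j+1},\tag{2.1}$$
$$(Su-Sv)_j=(1-\alpha W)e_j+\lambda_{j-1}^+e_{j-1}+\lambda_{j+1}^-e_{j+1}.\tag{2.2}$$
Consequently $S$ preserves order and constants, contracts $\ell^1$ distances, and does not increase total variation [8].

We need two more facts of a standard kind, proved in Appendix A. The first is a discrete Oleinik inequality, as in [10].

**Lemma 2.1.**

(i) *If $f''\ge\kappa$, there is $\beta>0$ such that $(S^ku)_{j+1}-(S^ku)_j\le1/(\beta k)$ for all $u\in[0,1]^{\mathbb Z}$ and $k\ge1$.*

(ii) *Let $A$ be the linear operator on the right of (2.2) with every $a_j$ equal to one number in $[-W,W]$. Let $(\nabla r)_j=r_{j+1/2}-r_{j-1/2}$. Then, with $C_2=C_2(\alpha,W)$,*
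$$\alpha\sum_{i=0}^{k-1}\|A^i\nabla\|_{\ell^\infty\to\ell^\infty}\le C_2\sqrt k .$$

## 3. The Neural Finite Volume Method and Its Orbits

Constants $C$ depend only on $f,\alpha,T,\mathcal X,I$. Put $N=\lceil T/\Delta t\rceil$, and choose $J\le C/h$ so that the cells $|j|\le J-N$ cover $\mathcal X$. The solution on $Q$ is determined inside the *cone* $\{(j,n):0\le n\le N,\ |j|\le J-n\}$.

### 3.1. NFVM update

Let $P(z)=\max\{0,\min\{z,1\}\}$. The clipped update is
$$z_j^{n+1}=u_j^n-\alpha\big(\Phi^n_{j+1/2}-\Phi^n_{j-1/2}\big),\qquad u_j^{n+1}=P(z_j^{n+1}).\tag{3.1}$$
For $G:[0,1]^2\to\mathbb R$, let $H_h(G)u_0$ be the solution with $\Phi^n_{j+1/2}=G(u_j^n,u_{j+1}^n)$, started from the cell averages of $u_0$.

**Definition 3.1 (Orbit).** A solution of (3.1) with $u^0\in[0,1]^{\mathbb Z}$ is an *$\varepsilon$-orbit* if its *forcing*
$$g^n_{j+1/2}=\Phi^n_{j+1/2}-F(u_j^n,u_{j+1}^n)$$
satisfies $|g|\le\varepsilon$. It is *conservative* if $u^n=z^n$ at every step under consideration.

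Consider two orbits $u,\tilde u$ with the same forcing. By (2.2), ordered initial data give ordered values, both before and after clipping. Moreover $\sum_{|j|\le J-n}|u_j^n-\tilde u_j^n|$ is nonincreasing in $n$.

### 3.2. From profiles to orbits

All constructions use *lattice units*, in which $(t,x)$ stands for the physical point $(ht,hx)$. Cells then have length $1$ and time steps have length $\alpha$.

**Definition 3.2 (Profile).** An *$\eta$-profile* is a triple $(w,q,s)$ on $[0,\infty)\times\mathbb R$ such that
$$w_t+q_x=s,\qquad 0<w<1,\qquad |q-f(w)|+|w_t|+|w_x|+|s|\le\eta,$$
with $w\le\eta$ wherever $s>0$ and $w\ge1-\eta$ wherever $s<0$. Here $w$ and $q$ are $C^1$, except that $q$ may jump at finitely many times.

**Lemma 3.3.** *For small $\eta$, each $\eta$-profile yields a $C\eta$-orbit $u$ with $|u-w|\le C\eta$. Its initial values are the cell averages of $w(0,\cdot)$, and $0<u_j^n<1$ for all odd $j$.*

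*Proof.* Let $\bar w_j^n$ be the cell averages of $w(n\alpha,\cdot)$. Let $\bar q^n_{j+1/2}$ be the average of $q(\cdot,j+1)$ over $[n\alpha,(n+1)\alpha]$. Then
$$\bar w_j^{n+1}=\bar w_j^n-\alpha(\bar q^n_{j+1/2}-\bar q^n_{j-1/2})+s_j^{n+1},$$
where $s_j^{n+1}$ is the integral of $s$ over the space-time cell.

Group the cells in pairs $(j,j+1)$ with $j$ even. For such a pair, put $\mu^0=0$ and $\mu^n=s_j^n+s_{j+1}^n$. Define
$$u_j^n=\begin{cases}0,&\mu^n>0,\\ 1,&\mu^n<0,\\ \bar w_j^n,&\mu^n=0,\end{cases}\qquad u_{j+1}^n=\bar w_j^n+\bar w_{j+1}^n-u_j^n.$$
If $\mu^n>0$, both averages lie in $(0,C\eta)$. If $\mu^n<0$, both lie in $(1-C\eta,1)$. Hence $|u-w|\le C\eta$ and $0<u_{j+1}^n<1$.

Between pairs, take $\Phi=\bar q$. Inside a pair, choose $\Phi^n_{j+1/2}$ so that $z_{j+1}^{n+1}=u_{j+1}^{n+1}$. This value differs from $\bar q^n_{j+1/2}$ by at most $C\eta$. Adding the balances of the two cells gives $z_j^{n+1}=u_j^{n+1}-\mu^{n+1}$, so $P(z_j^{n+1})=u_j^{n+1}$ in all three cases. The forcing is at most $C\eta$ because $F$ is Lipschitz and $F(w,w)=f(w)$. ∎

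This construction is local. For $n\ge1$ it commutes with shifts by whole time steps and by even numbers of cells. Where the profile is $(c,f(c),0)$, it gives $u=c$ and $\Phi=f(c)$.

### 3.3. From orbits to networks

We use the fact that every continuous piecewise affine function on $\mathbb R^2$ with finitely many pieces is a ReLU network [11, Theorem 2.1].

**Lemma 3.4.** *Let $p_i\in[0,1]^2$ be finitely many distinct points, and let $|\Phi_i-F(p_i)|\le\varepsilon/2$. There is a ReLU network $G$ with $\|G-F\|_\infty\le\varepsilon$ that equals $\Phi_i$ near each $p_i$.*

*Proof.* Choose disjoint neighborhoods of the $p_i$ on which $F$ varies by at most $\varepsilon/4$. Interpolate linearly on a sufficiently fine triangulation, using $\Phi_i$ at the nodes in the $i$th neighborhood and $F$ at the other nodes. Extend to $\mathbb R^2$ by applying $P$ to both arguments. ∎

**Lemma 3.5.** *Let $u$ be an $(\varepsilon/4)$-orbit with constant initial value $c\in(0,1)$ and with $0<u_j^n<1$ for odd $j$. For every $\delta>0$ there are a ReLU network $G$ and $u_0\in U_0$ such that*
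$$\|G-F\|_\infty\le\varepsilon,\qquad\|u_0-c\|_\infty\le\delta,\qquad\|H_h(G)u_0-u\|_{L^\infty(Q)}\le\delta .$$

*Proof.* The values in the cone depend continuously on finitely many initial values and fluxes. Perturb these initial values so that they are distinct, and then proceed by induction on $n$. Each $z_j^{n+1}$, and each difference of two of them, is a nonconstant affine function of the fluxes at step $n$. An arbitrarily small change of those fluxes therefore makes the $z_j^{n+1}$ distinct from one another and from all earlier cell values.

If all changes are small enough, the datum belongs to $U_0$ and the orbit moves by at most $\delta$. Also, the odd cells remain in $(0,1)$ and the forcing remains below $\varepsilon/2$.

Each value in $(0,1)$ now occurs at most once in the cone. Every interface has an odd neighbor, so the pairs $(u_j^n,u_{j+1}^n)$ are distinct. Apply Lemma 3.4 to these pairs and their fluxes. ∎

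By the maximum principle, both $H_h(F)u_0$ and $H^*u_0$ stay within $\delta$ of $c$ for this datum.

## 4. Theoretical results

We first bound conservative orbits and treat a limiter that keeps every orbit conservative. We then determine what clipping adds.

### 4.1. Setting

Our object is
$$E(\varepsilon,h)=\sup_{\|G-F\|_\infty\le\varepsilon}\ \sup_{u_0\in U_0}\|H_h(G)u_0-H_h(F)u_0\|_{L^1(Q)},$$
where no regularity is imposed on $G$. Throughout, $0<\varepsilon\le1$ and $0<h\le h_0$ for a small constant $h_0$. We write $\asymp$ for equality up to constant factors, and put
$$\omega=\sqrt\varepsilon\,\log\big(1+\sqrt{\varepsilon/h}\big).$$
The reflection $(x,f)\mapsto(-x,-f)$ allows us to assume $f''\ge\kappa$ in the upper bounds.

Fix a smooth nondecreasing function $\theta$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Fix also a smooth even function $\chi$, nonincreasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. With $C_\chi=\max|y\chi'(y)|$,
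$$-C_\chi\le(y\chi(y))'\le1.\tag{4.1}$$

### 4.2. Error propagation lemmas

The first lemma is the comparison principle for the integrated scheme, familiar from Hamilton–Jacobi equations [12].

**Lemma 4.1.** *Let $u$ be a conservative $\varepsilon$-orbit, $v^n=S^nu^0$, and $e=u-v$. Then $e^n=\nabla D^n$, where $\|D^n\|_\infty\le\alpha\varepsilon k$ if the forcing is nonzero during at most $k$ of the first $n$ steps.*

*Proof.* Set $D^0=0$ and
$$D^{n+1}_{j+1/2}=D^n_{j+1/2}-\lambda_j^+e_j^n+\lambda_{j+1}^-e_{j+1}^n-\alpha g^n_{j+1/2}.\tag{4.2}$$
By (2.1) and induction, $e^n=\nabla D^n$. The first three terms in (4.2) are thus a convex combination of $D^n_{j-1/2}$, $D^n_{j+1/2}$ and $D^n_{j+3/2}$. Indeed, the outer weights are $\lambda_j^+$ and $\lambda_{j+1}^-$, and the central weight is at least $1-2\alpha W$. ∎

**Lemma 4.2.** *Suppose in addition that $u^0$ has total variation at most $I$ and that $g^n_{j+1/2}=0$ for $|j|>J$. Then*
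$$\|u-v\|_{L^2(Q)}\le\frac{C\varepsilon}{\sqrt{\varepsilon+h}}.$$

*Proof.* For $n\le N$, the sequences $e^n$ and $D^n$ are supported on $O(1/h)$ indices, and $\|D^n\|_\infty\le M:=\alpha N\varepsilon\le C\varepsilon/h$. The total variation of $f'(v^n)$ is at most $\kappa'I$. Put $\Sigma=\sum_{n<N}\sum_j(e_j^n)^2$, so that $\|u-v\|_{L^2(Q)}^2\le\alpha h^2\Sigma$.

We first use the standard passage from weak to strong convergence through convexity [13]. Summing (4.2) over $j$ and $n<N$, with $\lambda_j^+-\lambda_j^-=\alpha a_j$, gives
$$\Big|\sum_{n,j}\big(f(u_j^n)-f(v_j^n)\big)\Big|\le C\varepsilon/h^2.$$
Summation by parts gives $|\sum_jf'(v_j^n)e_j^n|\le\kappa'IM$. Hence
$$\frac\kappa2\Sigma\le\sum_{n,j}\big(f(u_j^n)-f(v_j^n)-f'(v_j^n)e_j^n\big)\le C\varepsilon/h^2.$$
This proves the claim when $\varepsilon/h$ is bounded below.

For small $\varepsilon/h$, square (4.2). For convex weights $m_i$,
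$$\Big(\sum_im_ix_i\Big)^2=\sum_im_ix_i^2-\sum_{i<l}m_im_l(x_i-x_l)^2.$$
Keeping the two products that involve the central weight and summing over $j$, we obtain
$$\|D^{n+1}\|_2^2\le\|D^n\|_2^2-\alpha\sum_ja_j\big(\nabla (D^n)^2\big)_j-(1-2\alpha W)\alpha W\|e^n\|_2^2+\frac{C\varepsilon M}h .$$
Now $|a_j-f'(v_j^n)|\le\kappa'|e_j^n|/2$ and $|(\nabla(D^n)^2)_j|\le2M|e_j^n|$. After summation by parts, the second term on the right is therefore at most
$$\alpha\kappa'IM^2+\alpha\kappa'M\|e^n\|_2^2.$$
When $\varepsilon/h$ is small, the last summand is absorbed by the negative term. Summing over $n$ gives $\Sigma\le CN(M^2+\varepsilon M/h)\le C\varepsilon^2/h^3$. ∎

The next lemma bounds the largest excursion of an orbit.

**Lemma 4.3.** *There are constants $C_1\ge1$ and $d_0\in(0,\frac12]$ with the following property. If $d:=C_1\omega\le d_0$, then every $\varepsilon$-orbit with $d\le u^0\le1-d$ is conservative up to step $N$.*

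*Proof.* By comparison with the orbits that start from $d$ and $1-d$ and have the same forcing, it suffices to consider $u^0\equiv c\in[d,1-d]$. We prove by induction that $\|z^n-c\|_\infty\le d$ for $n\le N$.

Assume this at all earlier steps, so that no clipping has occurred. For $k\ge1$, switch off the forcing during the last $k$ steps:
$$v^{(k)}=S^ku^{n-k}\quad(k<n),\qquad v^{(k)}\equiv c\quad(k\ge n).$$

*Step 1: doubling the time scale.* We claim that
$$\|v^{(k)}-c\|_\infty\le\|v^{(2k)}-c\|_\infty+\sqrt{8\alpha\varepsilon/\beta}.\tag{4.3}$$
We may assume $k<n$. By Lemma 4.1, the sum of $v^{(k)}-v^{(2k)}$ over any interval of cells has modulus at most $2\alpha\varepsilon k$.

Suppose that $v_j^{(k)}$ exceeds $\sup v^{(2k)}$ by $\delta>0$. By Lemma 2.1(i), the excess is at least $\delta/2$ in each cell $j-i$ with $0\le i\le\beta k\delta/2$. Thus $\beta k\delta^2/4\le2\alpha\varepsilon k$. Values below $\inf v^{(2k)}$ are treated in the same way, using the cells to the right. This proves (4.3).

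*Step 2: the shortest scale.* Let $k_0=\lfloor(2C_2\kappa'd)^{-2}\rfloor$, and choose $d_0$ so that $k_0\ge1$. During the last $k=\min\{k_0,n\}$ steps, let $e^m$ be the difference between the forced and unforced evolutions, with $z^n$ in place of $u^n$ at the end.

Before step $n$, both evolutions lie within $d$ of $c$. Take $A$ as in Lemma 2.1(ii), with coefficient $f'(c)$. Then
$$e^{m+1}=Ae^m-\alpha\nabla r^m,\qquad\|r^m\|_\infty\le\varepsilon+\kappa'd\|e^m\|_\infty.$$
It follows that $\max_m\|e^m\|_\infty\le C_2\sqrt k\,(\varepsilon+\kappa'd\max_m\|e^m\|_\infty)$. By the choice of $k_0$,
$$\|z^n-v^{(k_0)}\|_\infty\le2C_2\varepsilon\sqrt{\min\{k_0,N\}}.\tag{4.4}$$

*Step 3: summation.* In this step $C$ is independent of $C_1$. Put $X=\sqrt{\varepsilon/h}$. The right side of (4.4) is at most
$$C\sqrt\varepsilon\min\{X,1/\log(1+X)\}\le C\omega.$$
At most $C\log(1+N/k_0)$ doublings lead from $k_0$ to a value at least $N$. Moreover $N/k_0\le Cd^2/h\le CC_1^2X^4$. Since $\log(1+aX)\le a\log(1+X)$ for $a\ge1$,
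$$\log(1+N/k_0)\le4\log(1+C\sqrt{C_1}X)\le C\sqrt{C_1}\log(1+X).$$
Combining (4.3) and (4.4) gives $\|z^n-c\|_\infty\le C\sqrt{C_1}\,\omega$. This is at most $d$ once $C_1\ge C^2$. ∎

### 4.3. Limiting the flux

We use the half-cell splitting of Hu, Adams and Shu [7]. Let $\widehat G(u,v)$ be the point closest to $G(u,v)$ in the interval
$$\mathcal J(u,v)=\big\{\Phi:\ u-2\alpha(\Phi-f(u))\in[0,1],\ \ v+2\alpha(\Phi-f(v))\in[0,1]\big\}.$$
For $\Phi=F(u,v)$, both expressions are convex combinations of $u$ and $v$. So $F\in\mathcal J$, and $|\widehat G-F|\le|G-F|$. Define $\widehat E$ like $E$, with $H_h(\widehat G)$ in place of $H_h(G)$.

**Theorem 4.4.** *Let $f\in C^2([0,1])$ be uniformly convex or concave, and let $\alpha W<1/2$. For $0<\varepsilon\le1$ and $0<h\le h_0$,*
$$\widehat E(\varepsilon,h)\asymp\frac{\varepsilon}{\sqrt{\varepsilon+h}}.$$
*The lower bound is attained by ReLU networks, and it also holds for $E$.*

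*Proof.* Use $\widehat G$ at the interfaces with $|j|\le J$ and $F$ at the others. This does not change the solution on $Q$. The value $z_j^{n+1}$ is the mean of
$$u_j^n-2\alpha\big(\Phi^n_{j+1/2}-f(u_j^n)\big)\quad\text{and}\quad u_j^n+2\alpha\big(\Phi^n_{j-1/2}-f(u_j^n)\big),$$
both of which lie in $[0,1]$. The orbit is therefore conservative, and Lemma 4.2 gives the upper bound.

For the lower bound, let $\eta=c_0\varepsilon$ with $c_0$ small, $k=\sqrt{\eta+h}$, and $\sigma=f'(\frac12)$. In lattice units, put $\varphi(t)=(\eta/k)\,\theta(4k^2t/T-1)$ and
$$w=\tfrac12+\varphi\cos k(x-\sigma t),\qquad q=f(\tfrac12)+\sigma(w-\tfrac12)-\frac{\varphi'}k\sin k(x-\sigma t).$$
Then $w_t+q_x=0$. Each of $\varphi^2$, $k\varphi$ and $|\varphi'|/k$ is at most $C\eta$, so this is a $C\eta$-profile.

After physical time $T/2$, the amplitude is $\eta/k$. The physical wavelength is at most $2\pi\sqrt h$. Hence $\|w-\frac12\|_{L^1(Q)}\ge\eta/(Ck)$. For small $c_0$ and $h_0$, this dominates the error $C\eta$ in Lemma 3.3.

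Lemma 3.5 now gives the lower bound for $E$. Along this orbit, the states are close to $\frac12$ and the fluxes are within $C\eta$ of $f$ at both adjacent states. The limiter is thus inactive, and the bound holds for $\widehat E$ too. ∎

**Remark 4.5.** Convexity or concavity alone is not enough for the upper bounds. Suppose that $f$ is Lipschitz and affine near some state, as for the triangular and trapezoidal fluxes of [1]. The same wave, centered at that state, has no quadratic error. Taking $k=\sqrt h$ and $\eta=c_0\min\{\varepsilon,\sqrt h\}$ gives $E,\widehat E\ge C^{-1}\min\{1,\varepsilon/\sqrt h\}$.

### 4.4. Clipping the solution

To activate the clipping, an orbit must travel from its background state to an end of $[0,1]$. We do this with nested cutoffs. Each changes the state by at most $\gamma$ and costs a flux error $O(\gamma^2)$. The errors occupy disjoint regions, so they do not add up.

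**Lemma 4.6 (Funnel).** *There is an integer $R\ge4$, depending only on $f$, with the following property. Let $0<\gamma\le1$, let $K\ge1$ be an integer, and let $c,c'\in(0,1)$. Suppose that $\delta=(c-c')/K$ satisfies $|\delta|\le\gamma$ and $c+C_\chi\delta\in(0,1)$. Put*
$$B(r)=\{(t,x):\ \gamma^2|t|\le r,\ \ \gamma|x-f'(c')t|\le r\}.$$
*Then there are smooth functions $w,q$ on $\mathbb R^2$ such that:*

1. *$w_t+q_x=0$ and $|q-f(w)|+|w_t|+|w_x|\le C\gamma^2$, with $C$ independent of $K$;*
2. *$(w,q)=(c',f(c'))$ on $B(1)$, and $(w,q)=(c,f(c))$ outside $B(R^K)$;*
3. *$w$ lies between $c'$ and $c+C_\chi\delta$.*

*Proof.* Let $c_k=c'+k\delta$ and $\sigma_0=f'(c')$. For $1\le k\le K$, let $\sigma_k=\int_0^1f'(c_{k-1}+s\delta)\,ds$. Then $\delta\sigma_k=f(c_k)-f(c_{k-1})$ and $|\sigma_k-\sigma_{k-1}|\le\kappa'\gamma$. Consecutive norms in the family
$$|(t,x)|_k=\max\{\gamma^2|t|,\ \gamma|x-\sigma_kt|\}$$
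therefore differ by a factor of at most $1+\kappa'$.

With $r_k=(2+2\kappa')^k$, define
$$\Psi_k=\delta\,(x-\sigma_kt)\,\chi\Big(\frac{\gamma(x-\sigma_kt)}{r_k}\Big)\chi\Big(\frac{\gamma^2t}{r_k}\Big),$$
$$w=c-\sum_{k=1}^K\partial_x\Psi_k,\qquad q=f(c)+\sum_{k=1}^K\partial_t\Psi_k.$$
Clearly $w_t+q_x=0$. On the plateau $\{|\cdot|_k\le r_k\}$,
$$(-\partial_x\Psi_k,\ \partial_t\Psi_k)=\big(c_{k-1}-c_k,\ f(c_{k-1})-f(c_k)\big).$$
The support of $\Psi_k$ lies in $\{|\cdot|_k\le2r_k\}$, which lies in the next plateau. The first plateau contains $B(1)$, and all supports lie in $B(R^K)$ if $R\ge4(1+\kappa')^2$. This proves property 2.

At a point of one of these supports, let $k$ be the least index with $|(t,x)|_k\le2r_k$. The terms of lower index vanish, and those of higher index telescope. Thus
$$w=c_k-\partial_x\Psi_k,\qquad q=f(c_k)+\partial_t\Psi_k.$$
Property 3 follows from (4.1). Direct differentiation gives
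$$|\partial_x\Psi_k|\le C\gamma,\qquad|(\partial_t+\sigma_k\partial_x)\Psi_k|+|\partial_x^2\Psi_k|+|\partial_t\partial_x\Psi_k|\le C\gamma^2.$$
Since $f(w)=f(c_k)-\sigma_k\partial_x\Psi_k+O(\gamma^2)$, property 1 follows. ∎

We next inject mass at the bottom of a periodic row of funnels, spread it out, and repeat.

**Lemma 4.7 (Pump).** *Let $\gamma$ be small, and let $K\ge1$ be an integer with $K\gamma\le\frac12$. There is a $C\gamma^2$-profile with $w\equiv\gamma^2$ at $t=0$ and $w\equiv\gamma^2+K\gamma$ for $t\ge R^{4K}/\gamma^2$.*

*Proof.* Put $\sigma=f'(\gamma^2)$ and $L=2R^K$, and use the coordinates $\tau=\gamma^2t$, $y=\gamma(x-\sigma t)$. For $c\in[\gamma^2,\gamma^2+K\gamma]$, let $(w_c,q_c)$ be the funnel from $c$ to $c'=\gamma^2$. On $[-L,L]^2$, define
$$b=\frac{\theta(\tau)}L\big[1-\chi(\tau)(y\chi(y))'\big],\qquad\hat s=2\theta'(\tau)\theta'(y),\qquad r=\int_{-L}^y(\hat s-b_\tau)\,dy'.$$
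By (4.1), $b\ge0$. Also $b=0$ on $[-1,1]^2$, and $|b|+|b_\tau|+|b_y|\le C/L$. It follows that $|r|\le C$. Since $\int_{-L}^Lb\,dy=2\theta(\tau)$, the function $r$ vanishes at $y=\pm L$.

Set
$$w=w_c+\gamma b,\qquad q=q_c+\sigma\gamma b+\gamma^2r,\qquad s=\gamma^3\hat s,$$
and extend with period $2L$ in $y$. These functions are smooth and satisfy $w_t+q_x=s\ge0$. On the support of $s$ we have $w=\gamma^2$, and everywhere
$$\gamma^2\le w\le\gamma^2+K\gamma+C\gamma<1.$$
On this range, $|f'-\sigma|\le CK\gamma$. Therefore
$$|q-f(w)|\le|q_c-f(w_c)|+\gamma^2|r|+CK\gamma\cdot\gamma b\le C\gamma^2(1+K/L)\le C\gamma^2.$$
The derivatives of $w$ are also $O(\gamma^2)$.

Near $\tau=-L$ we have $w\equiv c$, and near $\tau=L$ we have $w\equiv c+\gamma/L$. In both places $q$ is independent of $x$, so such cycles can be concatenated. Start from $c=\gamma^2$ and run $KL$ cycles, then keep $w$ constant with $q=f(w)$. The cycles take total time $2KL^2/\gamma^2=8KR^{2K}/\gamma^2\le R^{4K}/\gamma^2$. ∎

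**Theorem 4.8.** *Let $f\in C^2([0,1])$ be uniformly convex or concave, and let $\alpha W<1/2$. For $0<\varepsilon\le1$ and $0<h\le h_0$,*
$$E(\varepsilon,h)\asymp\min\Big\{1,\ \sqrt\varepsilon\,\log\big(1+\sqrt{\varepsilon/h}\big)\Big\}.$$
*The lower bound is attained by ReLU networks and by data arbitrarily close to a constant, both of which may depend on $\varepsilon$ and $h$.*

*Proof.* *Upper bound.* If $d=C_1\omega>d_0$, the trivial bound $E\le|Q|$ suffices. Otherwise, record the forcing of $H_h(G)u_0$ and set it to zero for $|j|>J$. The resulting orbit $u$ agrees with $H_h(G)u_0$ on $Q$.

Let $\tilde u$ be the orbit with this same forcing, started from $u^0$ truncated to $[d,1-d]$. Let $v$ and $\tilde v$ be the corresponding unforced orbits. Contraction in the cone gives
$$\|u-\tilde u\|_{L^1(Q)}+\|v-\tilde v\|_{L^1(Q)}\le Cd.$$
By Lemma 4.3, $\tilde u$ is conservative. Truncation does not increase total variation, so Lemma 4.2 gives
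$$\|\tilde u-\tilde v\|_{L^1(Q)}\le C\varepsilon/\sqrt{\varepsilon+h}\le C\omega.$$
The triangle inequality proves the upper bound.

*Lower bound.* Put $\gamma^2=c_0\varepsilon$. Choose $c_0$ so small that Lemmas 4.7 and 3.3 produce $(\varepsilon/4)$-orbits, with $|u-w|\le\gamma/2$. Then fix a large constant $C_0$.

If $\varepsilon\le C_0h$, then $\omega\le\varepsilon/\sqrt h\le C\varepsilon/\sqrt{\varepsilon+h}$, and Theorem 4.4 applies. If $\varepsilon>C_0h$, take
$$K=\Big\lfloor\min\Big\{\frac1{2\gamma},\ \frac{\log(T\gamma^2/(2h))}{4\log R}\Big\}\Big\rfloor.$$
For large $C_0$, we have $K\ge1$ and $K\gamma\ge C^{-1}\min\{1,\omega\}$. The pump finishes by physical time $hR^{4K}/\gamma^2\le T/2$. From then on, its orbit exceeds the initial constant $\gamma^2$ by at least $K\gamma/2$ in every cell. Lemma 3.5 completes the proof. ∎

In traffic terms, when $\varepsilon\gg h$ the scheme can start from a road of density below $\varepsilon$ and create a uniform density of order $\min\{1,\sqrt\varepsilon\log(\varepsilon/h)\}$.

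For a probability distribution on $U_0$, the supervised loss of [1] is $\mathcal L(G)=\mathbb E\|H_h(G)u_0-H^*u_0\|_{L^1(Q)}$. Let $\varepsilon_*(\rho,h)$ be the supremum of the tolerances $\varepsilon\le1$ for which $\|G-F\|_\infty\le\varepsilon$ implies $\mathcal L(G)\le\mathcal L(F)+\rho$ for every distribution.

**Corollary 4.9.** *Under the assumptions of Theorem 4.8, there is $\rho_0>0$ such that, for $\sqrt h\le\rho\le\rho_0$,*
$$\varepsilon_*(\rho,h)\asymp\frac{\rho^2}{\log^2(1+\rho/\sqrt h)}.$$

*Proof.* We always have $\mathcal L(G)-\mathcal L(F)\le E(\varepsilon,h)$. For a point mass at one of the data in the lower bound, $\mathcal L(F)$ can be made arbitrarily small. So the largest excess loss has order $\min\{1,\omega\}$.

With $X=\sqrt{\varepsilon/h}$ and $Y=\rho/\sqrt h\ge1$, the threshold is $X\log(1+X)\asymp Y$. This is equivalent to $X\asymp Y/\log(1+Y)$. ∎

For fixed $\rho$, the required number of digits $\log(1/\varepsilon_*)$ thus grows like $2\log\log(T/\Delta t)$. This concerns what uniform accuracy can guarantee. It does not exclude smaller networks with additional structure, such as monotonicity.

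### 4.5. A fixed network under mesh refinement

In practice a flux is trained once and then used on many meshes. The failure above also occurs with both the network and the datum fixed.

**Theorem 4.10.** *Under the assumptions of Theorem 4.8, let $u_M,u_R\in(0,1)$ be distinct and let $\varepsilon>0$. There are a state $u_L\in(0,1)$ with $|u_L-u_R|\le\varepsilon$, a ReLU network $G$ with $\|G-F\|_\infty\le\varepsilon$, and constants $C_G,\delta_G>0$ with the following property. Put*
$$u_0(x)=\begin{cases}u_L,&x<0,\\ u_R,&x>0,\end{cases}\qquad u_\infty(t,x)=\begin{cases}u_L,&x<0,\\ u_M,&0<x<t/\alpha,\\ u_R,&x>t/\alpha.\end{cases}$$
*Then, for all $h>0$ and $t\ge0$,*
$$\|H_h(G)u_0(t,\cdot)-u_\infty(t,\cdot)\|_{L^1(\mathbb R)}\le C_Gh.$$
*Moreover, $\|H_h(G)\tilde u_0-H_h(G)u_0\|_\infty\le\|\tilde u_0-u_0\|_\infty$ whenever the right side is at most $\delta_G$.*

The entropy solution stays within $\varepsilon$ of $u_R$. The limit $u_\infty$ is not a weak solution, since it gains mass at the rate $(u_M-u_R)/\alpha$.

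*Proof.* We build an orbit containing only finitely many pairs of neighboring values, each of which determines its flux.

*Step 1: a profile.* Fix $\gamma$ small in terms of $\varepsilon,u_M,u_R$, and let $K=\lceil1/\gamma\rceil$. Consider the funnels from states $c$ between $u_M$ and $u_R$ to $c'\in\{\gamma^2,1-\gamma^2\}$. Their values lie in $[\gamma^2,1-\gamma^2]$, and their cores $B(1)$ contain $[-1,1]^2$. Choose an even integer $\ell$ such that their sets $B(R^K)$ lie inside the rectangle $|t|<\alpha\ell/2$, $|x|<\ell/2$.

Let $\mathcal P=\alpha\ell\mathbb Z\times\ell\mathbb Z$, and choose a smooth compactly supported $\zeta$ with $\sum_{\xi\in\mathcal P}\zeta(\cdot-\xi)=1$. For a large integer $\Lambda$, put
$$\bar w=u_R+(u_M-u_R)\,\theta\Big(\frac x\Lambda-2\Big)\,\theta\Big(\frac{t/\alpha-x}\Lambda-2\Big),\qquad\bar s=\bar w_t+f(\bar w)_x.$$

We concentrate the residual $\bar s$ near the points of $\mathcal P$. For $\xi\in\mathcal P$, let $s_\xi=\bar s(\xi+\cdot)\,\zeta$, $m_\xi(x)=\int s_\xi\,dt$ and $\mu_\xi=\int m_\xi\,dx$. The functions
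$$b_\xi=\theta(t)m_\xi(x)-\int_{-\infty}^ts_\xi\,dt',\qquad r_\xi=\theta'(t)\Big(\mu_\xi\theta(x)-\int_{-\infty}^xm_\xi\,dx'\Big)$$
are supported in a fixed compact set and are $O(1/\Lambda)$ in $C^1$. They satisfy
$$\partial_tb_\xi+\partial_xr_\xi=\mu_\xi\theta'(t)\theta'(x)-s_\xi.$$

Take the funnel from $c=\bar w(\xi)$ to $\gamma^2$ if $\mu_\xi>0$, and to $1-\gamma^2$ if $\mu_\xi<0$. Let $(\varphi_\xi,\psi_\xi)$ be its deviation from $(c,f(c))$, and let this pair be zero if $\mu_\xi=0$. Define
$$w=\bar w+\sum_\xi(b_\xi+\varphi_\xi)(\cdot-\xi),\qquad q=f(\bar w)+\sum_\xi(r_\xi+\psi_\xi)(\cdot-\xi).$$
Then $s=w_t+q_x$ is the sum of the translates of $\mu_\xi\theta'(t)\theta'(x)$. Each is supported in the core of a funnel of the correct type.

On the rectangle centered at $\xi$, the pair $(w,q)$ differs from that funnel, or from $(c,f(c))$, by $O(1/\Lambda)$ in $C^1$. For large $\Lambda$, we therefore have a $C\gamma^2$-profile. By Lemma 3.3 and the choice of $\gamma$, it gives an $(\varepsilon/4)$-orbit $(u,\Phi)$.

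All of these operations are local, with range $O(\ell)$. Taking $\Lambda\gg\ell$, we obtain:

- $(u,\Phi)=(u_R,f(u_R))$ where $\min\{j,n-j\}\le4$;
- $(u,\Phi)=(u_M,f(u_M))$ where $\min\{j,n-j\}\ge4\Lambda-4$;
- for $n\ge10\Lambda$, the left transition strip is invariant under $(j,n)\mapsto(j,n+\ell)$, and the right strip under $(j,n)\mapsto(j+\ell,n+\ell)$.

*Step 2: making the pairs determine the fluxes.* Choose $u_L\notin\{u_M,u_R\}$ very close to $u_R$. Replace $u_R$ by $u_L$ in all cells $j\le-1$ at all times, and keep the fluxes. The result is still an orbit.

For $n\ge1$, let
$$Z^n=\{j:\ -1\le j\le n-1,\ \min\{j,n-j\}\le4\Lambda\}.$$
This set consists of one or two intervals. Call a cell of $Z^n$ *free* if its value lies in $(0,1)$. The odd cells are free, and so are the two endpoints of each interval.

Add small numbers $\pi_j^n$ to the free cells, with zero sum on each interval, and put $\pi=0$ elsewhere. For $n\ge10\Lambda$, require $\pi$ to have the invariances above. Then $\pi$ is determined by finitely many parameters, those with $n<10\Lambda+\ell$.

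Each interval has at least two free cells, so the zero-sum constraints fix neither a parameter nor the difference of two parameters. A generic choice therefore makes the perturbed values with $n<10\Lambda+\ell$ distinct from one another and from $u_L,u_M,u_R$.

Put $\Pi^n_{j+1/2}=\sum_{i\le j}\pi_i^n$, and replace $\Phi^n$ by $\Phi^n-(\Pi^{n+1}-\Pi^n)/\alpha$. This adds exactly $\pi^{n+1}$ to $z^{n+1}$. Free cells are not clipped, so for small $\pi$ and $|u_L-u_R|$ the result is an $(\varepsilon/2)$-orbit.

The sequence $\Pi^n$ is supported on interfaces interior to $Z^n$. Also $Z^1=\{-1,0\}$ and $Z^{n+1}\subset Z^n\cup\{n\}$. So the flux has changed only at the initial jump and at interfaces adjacent to $Z^n$. There are three kinds of interface.

- The initial jump carries the pair $(u_L,u_R)$, which occurs only once.
- An interface adjacent to $Z^n$ has a free neighbor. The value of that neighbor and its position in the pair identify the interface up to the invariances, and hence determine the flux.
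- Every other interface carries $(u_L,u_L)$, $(u_M,u_M)$ or $(u_R,u_R)$, with flux $f(u_R)$, $f(u_M)$ or $f(u_R)$ respectively.

Thus only finitely many pairs occur, and equal pairs have equal fluxes. Lemma 3.4 provides $G$.

*Step 3: conclusion.* The cell averages of $u_0$ do not depend on $h$, so $H_h(G)u_0$ is this orbit on every mesh. At each time it differs from $u_\infty$ in $O(\Lambda)$ cells, which proves the first estimate.

Choose $\delta_G$ so that $G$ is constant within sup-distance $\delta_G$ of each pair in the orbit. A state within $\delta_G$ of $u^n$ then produces the same fluxes as $u^n$. Since $P$ is $1$-Lipschitz, the second estimate follows by induction. ∎

**Remark 4.11.** The upper bound in Theorem 4.8 uses only $|g|\le\varepsilon$. It therefore also covers the wider space-time stencils of [1], provided their output stays within $\varepsilon$ of $F$.

## 5. Conclusion

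For uniformly convex or concave fluxes and Courant number below $1/2$, the error propagation estimate behind NFVM improves to $\sqrt\varepsilon\log(1+\sqrt{\varepsilon/h})$ in local $L^1$. This is optimal until the error reaches order one. No fixed uniform tolerance on the flux keeps the clipped scheme accurate on all meshes, whereas limiting the flux does.

These are worst-case results. Our networks are built by interpolation, with no useful bound on their size or Lipschitz constant, and we do not claim that training finds them. It remains open whether the logarithm persists under a fixed Lipschitz bound on the learned flux.

## Appendix A. Proofs of Section 2

*Proof of Lemma 2.1(i).* Let $p_j=u_{j+1}-u_j$ and $M=\sup_j\max\{p_j,0\}\le1$. Primes on $p$ and $M$ denote the same quantities for $Su$. Applying (2.2) to $u$ and its shift gives
$$p_j'=(1-\alpha W)p_j+\tfrac\alpha2(W+a_{j-1})p_{j-1}+\tfrac\alpha2(W-a_{j+1})p_{j+1},$$
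where $a_j$ is the mean of $f'$ between $u_j$ and $u_{j+1}$.

By convexity, $a_{j-1}\le f'(u_j)$ if $p_{j-1}>0$, and $a_{j+1}\ge f'(u_{j+1})$ if $p_{j+1}>0$. Nonpositive neighbors contribute nonpositive terms. Thus
$$p_j'\le(1-\alpha W)p_j+\alpha WM-\tfrac\alpha2M\big(f'(u_{j+1})-f'(u_j)\big).$$
If $p_j\le0$, the right side is at most $2\alpha WM$. If $0\le p_j\le M$, it is at most
$$(1-\alpha W-\alpha\kappa M/2)p_j+\alpha WM\le\max\{\alpha WM,\ M-\alpha\kappa M^2/2\}.$$
With $\beta=\min\{1-2\alpha W,\alpha\kappa/2\}$, we get $M'\le M-\beta M^2\le M/(1+\beta M)$. Iteration proves the claim. ∎

*Proof of Lemma 2.1(ii).* The central weight of $A$ and one of its side weights are both at least $\alpha W/2$. Hence $A=\alpha WB+(1-\alpha W)A'$, where $B$ averages a cell with one neighbor and $A'$ is a convex combination of shifts. These operators commute with each other and with $\nabla$.

The binomial coefficients are unimodal, so
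$$\|B^l\nabla\|=2\max_m2^{-l}\binom lm\le\frac2{\sqrt{l+1}}.$$
Let $Y$ be binomial with parameters $i$ and $\alpha W$. Then $\mathbb E(1+Y)^{-1}\le(\alpha W(i+1))^{-1}$. Expanding $A^i$ and using Jensen's inequality gives
$$\|A^i\nabla\|\le2\,\mathbb E(1+Y)^{-1/2}\le\frac2{\sqrt{\alpha W(i+1)}}.$$
Summing over $i<k$ completes the proof. ∎
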